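# The Rise and Fall of the Variance Excess Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Excess risk dynamics can be studied through two surrogate runs, one on the clean signal and one on pure noise. The risk of the second run is the *variance excess risk* (VER). Its mean increases with time in linear regression, and so do its stability-based bounds. This paper asks whether further training on pure noise can undo the harm that it has already done.

For isotropic Gaussian inputs with $d\gg n$, we show that the harm must disappear as the noise is fitted. Under every coordinatewise mirror flow, VER is asymptotically at most the training loss, uniformly in time. For diagonal matrix recovery with scalar measurements, we then determine the entire limiting curve. At depth two, VER has a bump exactly when the initialization lies below an explicit threshold. At larger depth, or for very small initialization, it equals $L(1-L)$, where $L$ is the training loss at unit noise level. Training on noisy labels inherits this curve, which gives an exactly solvable epoch-wise double descent whose second descent comes entirely from the noise component.

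## 1 Introduction

A theory of generalization should describe how the test error changes during training. The classical answer is a U-shaped curve, in which the model first learns the signal and then pays for fitting the noise. Neural networks trained on noisy labels can show a second descent (Nakkiran et al., 2020). Zhang et al. (2021) found experimentally that this descent follows a late fall in the variance, and left its cause open.

Teng, Ma and Yuan (2022) proposed a way to isolate the effect of noise. They compare standard training with *bias training* on clean labels and *variance training* on the noise alone. They bound the excess risk of variance training by stability, which gives a bound that grows with time. In support of this choice, they prove that its generalization gap increases in isotropic linear regression. Their construction suggests a question:

*Can the excess risk of variance training go down? If so, when, and from what height?*

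A run on pure noise has nothing to learn, so one might expect its errors only to accumulate. We show that a network with small initialization behaves differently. It first fits the noise with the few features that happen to correlate with it, and gives them large weights. Later, many more features with nearly the same correlation become active. They share the fit, the early weights shrink, and the risk falls.

Our results are the following.

- For every coordinatewise mirror flow with $d/n\to\infty$, VER asymptotically equals the part of the training loss that is orthogonal to the label vector. This holds uniformly in time (Theorem 1).
- For diagonal matrix recovery at every depth, we find the limiting VER curve and the initialization threshold at which its bump appears. The largest peak is a quarter of the noise variance (Theorem 2).
- We show that standard training follows the same curve once the signal is learned. At depth two, the excess risk is asymptotically the sum of its two components at all times (Theorem 3).

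### 1.1 Related Work

**Epoch-wise Double Descent.** Heckel and Yilmaz (2021), Pezeshki et al. (2022) and Olmin and Lindsten (2024) explain the second descent by components that are learned at different speeds. The mechanism here needs no signal and no spread in the spectrum of the covariance.

**Benign Overfitting.** Koehler et al. (2021) give sufficient conditions for general norms. For isotropic Gaussian inputs and a sparse signal, the minimum $\ell_1$-norm interpolator has risk of order $1/\log(d/n)$ (Wang et al., 2022; see also Chatterji and Long, 2022). Kur and Pathak (2026) and Barzilai and Shamir (2026) study further norms and distributions. These results concern the end of training. We show that a path with a benign endpoint can pass through a risk of constant order.

**Diagonal Networks.** Vaškevičius et al. (2019) analyze early stopping, and Woodworth et al. (2020) identify the limit point. With vanishing initialization, the flow visits a sequence of least squares fits (Berthier, 2023; Pesme and Flammarion, 2023). Nishiyama and Imaizumi (2025) give mean-field equations for the trajectory when $d$ is proportional to $n$. We work with $d/n\to\infty$, where the curve has a closed form.

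**Proof Techniques.** The convex flow of the integrated residual is classical in inverse scale space methods (Burger et al., 2013). Controlling near-maximizers by perturbing a Gaussian vector is a device from the study of superconcentration (Chatterjee, 2014). Our threshold is analogous to freezing in the random energy model (Derrida, 1981).

## 2 Preliminary

**Data distribution.** The design $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries, and the labels are $X\theta^*+\varepsilon$. The noise is independent of $X$. Its entries are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. Write
$$G=X/\sqrt n,\qquad \xi=\varepsilon/\sqrt n,\qquad \nu=\xi/\|\xi\|,\qquad P=I-\nu\nu^\top,\qquad g=X^\top\nu .$$
Then $\|\xi\|=1+O_P(n^{-1/2})$. Given $\varepsilon$, the vector $g$ is standard Gaussian and independent of $PX$.

Throughout, $n\to\infty$ and $d/n\to\infty$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define $\tau>1$ and $\eta$ by
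$$\tau\varphi(\tau)=n/d,\qquad \eta=\tau/\sqrt n .$$
Thus $\tau^2\sim2\log(d/n)$.

**Training dynamics.** A *link* is a nondecreasing, locally Lipschitz function $f$ on an open interval containing $0$. It may depend on $n$ and acts coordinatewise. The mirror flow with normalized labels $y$ is
$$\theta_t=f(z_t),\qquad z_t=G^\top\lambda_t,\qquad \dot\lambda_t=r_t:=y-G\theta_t,\qquad\lambda_0=0 .$$
Its training loss is $L_t=\|r_t\|^2$. We put $\vartheta_t=\theta_t-\theta_0$. Suprema over $t$ cover the whole interval of existence.

**ER, VER and BER.** Following Teng et al. (2022), standard training uses $y=G\theta^*+\xi$, variance training uses $y=\xi$, and bias training uses $y=G\theta^*$. Superscripts $v$ and $b$ mark the last two runs. Their excess risks are
$$\mathrm{ER}(t)=\|\theta_t-\theta^*\|^2,\qquad \mathrm{VER}(t)=\|\theta^v_t\|^2,\qquad \mathrm{BER}(t)=\|\theta^b_t-\theta^*\|^2 .$$

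**Conventions.** The constants $C,c>0$ do not depend on $n$. Bounds on random quantities that involve $C$ or $o(1)$ are asserted on events of probability tending to one. Each $o(1)$ is a deterministic sequence, and limits of random quantities are in probability.

**Techniques.** We use the following standard facts.

**Proposition 1** (Gaussian inequalities). *Let $\mathsf A$ be an $m\times d$ standard Gaussian matrix and $g'$ a standard Gaussian vector. Let $T\subset\mathbb R^d$ lie in the centered ball of radius $R$.*

*(a) (Gordon, 1985)*
$$\mathbb E\min_{\|\lambda\|=1}\sup_{a\in T}\langle\lambda,\mathsf Aa\rangle\ge\mathbb E\sup_{a\in T}\langle g',a\rangle-CR\sqrt m .$$

*(b) (Liaw et al., 2017) With probability at least $1-2e^{-u^2}$,*
$$\sup_{a\in T}\big|\|\mathsf Aa\|-\sqrt m\|a\|\big|\le C\Big(\mathbb E\sup_{a\in T}|\langle g',a\rangle|+uR\Big).$$

*(c) An $R$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $u$ with probability at most $2e^{-u^2/2R^2}$.*

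**Proposition 2** (Convex flows; see Appendix A). *In every run, $L_t$ is nonincreasing and*
$$\int_0^tL_u\,du\le\|r_0\|\,\|\lambda_t\|\le tL_0. \tag{1}$$
*Moreover, for $t<t'$,*
$$\Big\|r_t-\frac{\lambda_{t'}-\lambda_t}{t'-t}\Big\|^2\le L_t-L_{t'} . \tag{2}$$

## 3 Warm-up: VER under Linear Regimes

For $f(z)=z$, let $\sigma_i$ be the nonzero eigenvalues of $G^\top G$. Solving the flow gives the familiar formula (Ali et al., 2019)
$$\mathbb E_\varepsilon\,\mathrm{VER}(t)=\frac1n\sum_i\frac{(1-e^{-t\sigma_i})^2}{\sigma_i}.$$
Every term increases with $t$. A general input covariance only multiplies the terms by nonnegative weights. Thus the expected VER of linear gradient flow never descends.

A second linear calculation indicates what feature selection changes. It serves only as motivation. As in Freedman (1983), select the $k$ columns most correlated with the noise and fit them by least squares.

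When $k$ is of order $n/\tau^2$, each selected column of $G$ has correlation about $\eta$ with $\xi$. Their Gram matrix is about $I+\eta^2\mathbf 1\mathbf 1^\top$. With $N=k\eta^2$, each fitted coefficient is about $\eta/(1+N)$, so
$$L\approx\frac1{1+N},\qquad \mathrm{VER}\approx\frac N{(1+N)^2}.$$
This risk rises until $N=1$ and then falls. Section 4.1 proves that gradient flow follows this curve for very small initialization, and finds the curves that replace it otherwise.

## 4 VER under General Regimes

We first show that every rise in VER is reversed as the training loss goes to zero.

**Theorem 1** (Risk from the residual). *For any sequence of links with $\sqrt d\,f(0)\to0$,*
$$\sup_t\big|\mathrm{VER}(t)-\|Pr^v_t\|^2\big|\to0 .$$
*In particular, $\mathrm{VER}(t)\le L^v_t+o(1)$ uniformly in $t$.*

No uniform smoothness or strong convexity is assumed. The quantity $\|Pr_t^v\|^2$ is computed from the training data of the run alone. Theorem 2 shows that the constant one in front of $L_t^v$ cannot be reduced.

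**Proof Sketch.** The details are in Appendix B. We first construct a function $M$ that approximates the largest correlation with the noise available to a vector with given entries.

**Lemma 1.** *There is a deterministic, even, positively homogeneous function $M$ with $0\le M(a)\le\eta\|a\|_1$ for which the following bounds hold uniformly.*

*(a) If $\lambda\in\mathbb R^n$ and $a=f(G^\top\lambda)-f(0)\mathbf 1$, then $\langle\lambda,Ga\rangle\ge(1-o(1))\|\lambda\|M(a)$.*

*(b) For all $a$, $|\langle g,a\rangle|/\sqrt n\le(1+o(1))M(a)+o(1)\|a\|$.*

*(c) For all $a$, $\|a\|\le C(\|Ga\|+M(a))$.*

The vectors that nearly attain (b) form a small set, on which the rest of the design preserves lengths.

**Lemma 2.** *Fix $R$. Let $\delta_n\to0$ and $b\in\mathbb R^d$ be deterministic, with $\|b\|\le R$. Put*
$$\mathcal K=\{a:\ \|a\|\le R,\ M(a)\le R,\ M(a)-|\langle\nu,Ga\rangle|\le\delta_n\}.$$
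*Then $\sup_{a\in\mathcal K}\big|\|PG(a+b)\|-\|a+b\|\big|\to0$.*

**Lemma 3.** *For suitable $R$ and $\delta_n$, with probability tending to one, $\vartheta^v_t\in\mathcal K$ for all $t$.*

Since $Pr^v_t=-PG\theta^v_t$, Lemmas 2 and 3 with $b=\theta_0$ prove Theorem 1. ∎

### 4.1 Diagonal Matrix Recovery

**Settings.** We recover $\mathrm{Diag}(\theta^*)$, where $\theta^*\ge0$ and $\|\theta^*\|_1\le C$, from noisy inner products with diagonal Gaussian matrices. This is the data model of Section 2. In the diagonal model of Teng et al. (2022), every sample measures each entry separately, so the coordinates decouple. Here a sample gives one number, as in their general matrix recovery experiments.

Fix a depth $D\ge2$ and write $\theta=u^{\odot D}$. We run $\dot u=-\nabla_uL/(2D^2)$ from $u_0=\alpha\mathbf 1$. The case $D=2$ is the factorization $UU^\top$ with diagonal $U$ and $U_0=\alpha I$. The flow exists for all time because it is a gradient flow of a nonnegative smooth function. Integrating $\dot u=u^{D-1}\dot z/D$ gives its link, with which we associate a level $Z$:
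$$\begin{aligned}
D=2:&\quad f(z)=\alpha^2e^z, & Z&=\log(\eta/\alpha^2);\\
D\ge3:&\quad f(z)=\alpha^D(1-z/Z)^{-D/(D-2)}, & Z&=\tfrac D{D-2}\alpha^{2-D}.
\end{aligned}$$
In the rest of the paper, except Appendices A and B, we assume
$$d\le n^C,\qquad\alpha^Dd\le1,\qquad\gamma_n:=Z/\tau^2\to\gamma .$$
These conditions give $\gamma\in[1/2,\infty]$, with $\gamma=\infty$ whenever $D\ge3$.

For $1<\gamma<\infty$, define
$$h(N)=\gamma\int_0^1q^{\gamma-1}e^{-\gamma N(1-q)}\,dq,\qquad I_\gamma=\frac{\pi/\gamma}{\sin(\pi/\gamma)} .$$
For $\gamma=\infty$, put $h(N)=1/(1+N)$ and $I_\gamma=1$. Define $N=N(s)>0$ for $s\in\mathbb R$ by
$$s=\log\frac N{I_\gamma}+\int_0^N\Big(\frac1{h(q)}-1\Big)\frac{dq}q,$$
and set
$$p(s)=Nh(N),\qquad H(s)=\Big(1-\frac1\gamma\Big)Nh(N)^2 .$$

**Theorem 2** (The VER curve).

*(a) If $\gamma\le1$, then $\sup_t\mathrm{VER}(t)\to0$.*

*(b) If $\gamma>1$, let $t_*=Z/\eta$, $\omega=t_*/\tau^2$ and $s=(t-t_*)/\omega$. Uniformly over $t\ge0$,*
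$$\mathrm{VER}(t)=H(s)+o(1),\qquad L^v_t=(1-p(s))^2+H(s)+o(1).$$
*The function $p$ increases from $0$ to $1$, the function $H$ vanishes at $\pm\infty$, and*
$$\tfrac14(1-1/\gamma)\le\max H\le\min\{\tfrac14,\,1-1/\gamma\}.$$

*(c) If $\gamma=\infty$, then $\mathrm{VER}(t)=L_t^v(1-L_t^v)+o(1)$ uniformly in $t$, and $\sup_t\mathrm{VER}(t)\to1/4$.*

For $D=2$ and $d=n^\kappa$, the threshold $\gamma=1$ is at $\alpha=n^{3/4+o(1)}/d$. For example, the scale $\alpha=(d^2n)^{-1/4}$ used by Teng et al. gives $\gamma=\kappa/(2\kappa-2)$. In our model it produces a bump exactly when $\kappa<2$.

**Theorem 3** (Decomposition with equality). *At every depth,*
$$\sup_{t\ge Z\log n}|\mathrm{ER}(t)-\mathrm{VER}(t)|\to0 .$$
*If $D=2$ and $Z\le n^{1/5}$, then also*
$$\sup_{t\ge0}|\mathrm{ER}(t)-\mathrm{BER}(t)-\mathrm{VER}(t)|\to0 .$$

Thus, for $\gamma>1$, the excess risk falls from $\|\theta^*\|^2$ to zero, rises to $\max H$, and falls to zero again. When $\gamma=\infty$, the test loss peaks at $5/4$ of the noise variance, at the moment when the training loss is half of the noise variance.

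<u>Comparison with stability-based bounds.</u> Theorem 3 verifies the Dynamics Decomposition Condition of Teng et al. at depth two for coupled measurements, with constant one and a vanishing remainder. However, any bound on VER that is nondecreasing in time must end at $\max H-o(1)$ or above. For $\gamma>1$, no such bound can certify the consistency of the fully trained network.

<u>Comparison with benign overfitting.</u> The final risk tends to zero on both sides of the threshold. Consistency of the endpoint therefore does not reveal this transition.

**Proof Sketch.** The details are in Appendices C and D. The parameters can jump rapidly, so we track the integrated residual. Write $\lambda[s]$ and $L[s]$ for values at time $t_*+\omega s$. For $\gamma\le1$, we use $p(s)=1/(1+e^{-s})$ and $H=0$, with $t_*$ and $\omega$ defined in Appendix C.5.

**Lemma 4.** *There are a primitive $A$ of $1-p$ and a $C^1$ curve $\Lambda$ in a Hilbert space, with $\|\Lambda'\|^2=(1-p)^2+H$, for which variance training satisfies the following.*

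*(T1) For every $\epsilon>0$,*
$$\lim_{K\to\infty}\limsup_n\ \mathbb P\Big(\sup_{t\le t_*-K\omega}\|\lambda_t-t\nu\|>\epsilon\omega\Big)=0 .$$

*(T2) For fixed $s,s'$,*
$$\frac{\|\lambda[s]-\lambda[s']\|}\omega\to\|\Lambda(s)-\Lambda(s')\|,\qquad\frac{\langle\nu,\lambda[s]-\lambda[s']\rangle}\omega\to A(s)-A(s').$$

Convexity then allows us to differentiate these limits.

**Lemma 5.** *Suppose a run satisfies (T1), (T2) and $L_{T_0}\le1+o(1)$. Then, uniformly over $t\ge T_0$,*
$$\|Pr_t\|^2=H(s)+o(1),\qquad L_t=(1-p(s))^2+H(s)+o(1).$$

With $T_0=0$, these lemmas and Theorem 1 give Theorem 2. For Theorem 3, we show that adding the signal moves $\lambda_t$ by only $o(\omega)$. ∎

**Remark.** The bump occupies a fraction of order $1/\log(d/n)$ of the elapsed time, so averaging the iterates removes it. Indeed, for every fixed $K$, Theorem 2(b) gives
$$\sup_t\Big\|\frac1t\int_0^t\theta^v_u\,du\Big\|\le\sup_{|s|\ge K}\sqrt{H(s)}+\frac{K}{\tau^2-K}+o(1),$$
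and so the left side tends to zero. Our theorems are asymptotic, and we expect their errors to decay only logarithmically. We do not treat other input distributions or finite step sizes.

# Supplementary Materials

## A Proof of Proposition 2

Let $\Psi'=f$. Then $\lambda_t$ is the gradient flow of the convex function
$$E(\lambda)=\sum_j\Psi((G^\top\lambda)_j)-\langle y,\lambda\rangle .$$
The distance between two solutions is nonincreasing. Applying this to a solution and its time shift shows that $L_t$ is nonincreasing. Convexity also gives
$$\int_t^{t'}L_u\,du=E(\lambda_t)-E(\lambda_{t'})\le\langle r_t,\lambda_{t'}-\lambda_t\rangle ,$$
which proves (1).

Let $\bar r$ and $\bar L$ be the averages over $[t,t']$. The last display and Jensen's inequality give $\langle r_t,\bar r\rangle\ge\bar L\ge\|\bar r\|^2$. Hence $\|r_t-\bar r\|^2\le L_t-\bar L\le L_t-L_{t'}$. ∎

## B Proofs for General Regimes

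### B.1 Proof of Lemma 1

Define
$$T_k(x)=\max_{|S|\le k}\sum_{j\in S}x_j,\qquad\mu_k=\mathbb ET_k(g),\qquad m_k=\min\{k\tau,\mu_k\},$$
$$M(a)=\frac1{\sqrt n}\int_0^\infty\big(m_{\#\{j:\,a_j>u\}}+m_{\#\{j:\,a_j<-u\}}\big)\,du .$$
This function is even and positively homogeneous, and $m_k\le k\tau$ gives $M(a)\le\eta\|a\|_1$.

Split the coordinates into $k$ blocks and take the positive part of each block maximum. This gives
$$\mu_k\ge ck\sqrt{\log(ed/k)},\qquad\mu_n\ge(1-o(1))n\tau .$$
Since $k\log(ed/k)$ increases on $[1,d]$, we have $\sqrt{nk}=o(\mu_k)$ uniformly for $k\ge n$.

Both $T_k(g)$ and $\min_{\|\lambda\|=1}T_k(X^\top\lambda)$ are $\sqrt k$-Lipschitz in their Gaussian arguments. Fix $\epsilon>0$. By Proposition 1(a,c), for each $k\ge n$, the bounds
$$T_k(\pm g)\le(1+\epsilon)\mu_k,\qquad\min_{\|\lambda\|=1}T_k(X^\top\lambda)\ge(1-\epsilon)\mu_k$$
fail with probability at most $Ce^{-c\epsilon^2k}$. A union bound therefore gives them for all $k\ge n$, with $\epsilon=o(1)$.

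Let $\bar g$ be $g$ clipped to $[-\tau,\tau]$. For $k<n$, use that $T_k/k$ is nonincreasing in $k$ and that $T_k(\pm\bar g)\le k\tau$. We obtain, for all $k$,
$$T_k(\pm\bar g)\le(1+o(1))m_k,\qquad\min_{\|\lambda\|=1}T_k(X^\top\lambda)\ge(1-o(1))m_k .$$

(a) For $u>0$, the set $\{j:a_j>u\}$ indexes the $k$ largest entries of $X^\top\lambda$, for some $k$. These entries are positive, so their sum is $T_k(X^\top\lambda)$. The negative level sets are treated with $-\lambda$. Integrating over $u$ proves (a).

(b) Integrating over level sets gives $|\langle\bar g,a\rangle|\le(1+o(1))\sqrt nM(a)$. Also
$$\mathbb E\|g-\bar g\|^2\le4d\varphi(\tau)/\tau^3=4n/\tau^4 ,$$
so $\|g-\bar g\|=o(\sqrt n)$.

(c) Let $T=\{a:\|a\|=1,\ M(a)\le c\}$. Part (b) and concentration give $\mathbb E\sup_T|\langle g,a\rangle|\le(c+o(1))\sqrt n$. For small $c$, Proposition 1(b) yields $\|Ga\|\ge1/2$ on $T$. Homogeneity proves (c). ∎

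Every run has $\|G\vartheta_t\|=\|r_0-r_t\|\le2\|r_0\|\le C$. Parts (a) and (c) therefore give
$$\sup_t\big(M(\vartheta_t)+\|\theta_t\|\big)\le C. \tag{3}$$

### B.2 Proof of Lemma 2

Let $\epsilon_n\to0$ be positive and bound the errors in Lemma 1(b), and put $\kappa^2=\epsilon_n+|\delta_n|$. Take an independent standard Gaussian vector $g'$. Both vectors $(g\pm\kappa g')/\sqrt{1+\kappa^2}$ are standard Gaussian, so Lemma 1(b) applies to them. Uniformly over $a\in\mathcal K$,
$$\frac{|\langle g,a\rangle|+\kappa|\langle g',a\rangle|}{\sqrt n}\le\sqrt{1+\kappa^2}\,\big(M(a)+2\epsilon_nR\big).$$
By the definition of $\mathcal K$, it follows that $\sup_{\mathcal K}|\langle g',a\rangle|\le C\kappa\sqrt n$.

Given $g$, this supremum is $R$-Lipschitz in $g'$, so its conditional mean is also $o(\sqrt n)$. Translating $\mathcal K$ by $b$ increases that mean by at most $R$. Given $(\varepsilon,g)$, the set $\mathcal K+b$ is fixed and $PX$ is a standard Gaussian matrix with values in $\nu^\perp$. Proposition 1(b) completes the proof. ∎

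### B.3 Proof of Lemma 3

We prove a version that also covers standard training. Consider labels $\xi+G\theta^\circ$, with $\theta^\circ$ deterministic and bounded, and put $q=G(\theta^\circ-\theta_0)$. Suppose that $T=T'=0$ or $T=o(T')$, and that
$$\langle P\lambda_t,q\rangle\le o(1)\|\lambda_t\|\quad(t\ge T),\qquad M(\vartheta_t)=o(1)\quad(t\le T'). \tag{4}$$
Variance training satisfies (4) with $T=T'=0$, because $\|G\theta_0\|\to0$.

Let $\Delta_t=M(\vartheta_t)-|\langle\nu,G\vartheta_t\rangle|$. By (3), it suffices to show $\sup_t\Delta_t\le o(1)$. This is clear for $t\le T'$ and whenever $\lambda_t=0$.

Since $Pr_t=Pq-PG\vartheta_t$, Lemma 1(a) gives, for $t\ge T$,
$$\langle P\lambda_t,r_t\rangle=\langle P\lambda_t,q\rangle+\langle\lambda_t,\nu\rangle\langle\nu,G\vartheta_t\rangle-\langle\lambda_t,G\vartheta_t\rangle\le\|\lambda_t\|\big(o(1)-\Delta_t\big). \tag{5}$$
Lemma 1(b) gives $\Delta_t\ge-o(1)$. Thus $\frac{d}{dt}\|P\lambda_t\|^2\le o(1)\,t$ for $t\ge T$, and consequently
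$$\|P\lambda_t\|\le CT+o(1)\,t=o(1)\,t\qquad(t\ge T').$$

Inequality (5) also gives $\Delta_t\le o(1)+\|r_t\|\|P\lambda_t\|/\|\lambda_t\|$. By (1), $tL_t\le C\|\lambda_t\|$. Hence, for $t\ge T'$,
$$\Big(\frac{\|r_t\|\|P\lambda_t\|}{\|\lambda_t\|}\Big)^2\le\frac{L_t\|P\lambda_t\|}{\|\lambda_t\|}\le\frac{C\|P\lambda_t\|}t=o(1).\qquad∎$$

## C Proof of Theorem 2

We omit the superscript $v$ in this section.

### C.1 The limit curve

Let $1<\gamma<\infty$. The function $h$ decreases from $h(0)=1$. Differentiating $h(N)=\gamma N^{-\gamma}e^{-\gamma N}\int_0^Nq^{\gamma-1}e^{\gamma q}dq$ gives
$$Nh'(N)=\gamma(1-h-Nh). \tag{6}$$
Also
$$Nh(N)=\int_0^{\gamma N}\Big(1-\frac q{\gamma N}\Big)^{\gamma-1}e^{-q}\,dq$$
increases from $0$ to $1$. Hence $H(\pm\infty)=0$ and $H\le1-1/\gamma$.

By (6), $h'\le0$ gives $h\ge1/(1+N)$, and taking $N=1$ gives the lower bound on $\max H$. Similarly, $(Nh)'\ge0$ gives $(1-1/\gamma)h\le1-p$, so $H\le p(1-p)\le1/4$. For $\gamma=\infty$, these properties are immediate, and the limiting loss is $1/(1+N)$. Thus part (c) of the theorem follows from part (b).

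Let $J(x)=\gamma^{-1}\log(1+e^{\gamma x})$, with $J(x)=x_+$ when $\gamma=\infty$. Define
$$B=\log(N/I_\gamma),\qquad A=B+\gamma^{-1}\log h,$$
$$V(x)=J(x+B),\qquad W(x)=hJ'(x+B),\qquad\zeta^\infty(x)=A+x-V(x).$$
All of these depend on $s$. Since $dN/ds=Nh$, we have $\partial_sV=W$ and $A'=1-p$.

For finite $\gamma$, we have $(J')^2=J'-J''/\gamma$ and $\int J''e^{-x}dx=\int J'e^{-x}dx=I_\gamma$. It follows, and is immediate for $\gamma=\infty$, that
$$\int We^{-x}dx=p,\qquad\int W^2e^{-x}dx=H. \tag{7}$$
Thus $\Lambda=(A,V)$ is a $C^1$ curve in $\mathbb R\oplus L^2(e^{-x}dx)$ with the required speed. As $s\to-\infty$, both $A-s$ and $\int V^2e^{-x}dx$ tend to zero.

Finally, $0\le W\le1$ and $\zeta^\infty\le\min\{0,x+B\}$. For finite $\gamma$, $W=e^{\gamma\zeta^\infty}$. For infinite $\gamma$, $W\zeta^\infty=0$.

### C.2 A comparison inequality

Take any Lipschitz curve $\tilde\lambda$ and any bounded measurable curve $\tilde\theta$. Put
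$$m=\frac{\|\lambda-\tilde\lambda\|}\omega,\qquad\delta=\Big\|\xi-G\tilde\theta-\frac{d\tilde\lambda}{dt}\Big\|,\qquad\rho=\frac{\langle G^\top\tilde\lambda-z,\ \theta-\tilde\theta\rangle}\omega .$$
Differentiation gives $\frac12\frac d{ds}m^2\le m\delta+\rho$. Therefore
$$\sup_{[s_0,s_1]}m\le m(s_0)+2\int_{s_0}^{s_1}\delta\,ds+\Big(2\int_{s_0}^{s_1}\rho_+\,ds\Big)^{1/2}. \tag{8}$$

Define the scores $x_j=\tau(g_j-\tau)$. The definition of $\tau$ gives
$$\mathbb E\,\eta^2\sum_jF(x_j)=\int F(x)e^{-x-x^2/2\tau^2}dx. \tag{9}$$
The variance of this sum is at most $\eta^2\int F^2e^{-x}dx$, and $\eta\to0$. So the sum converges to $\int Fe^{-x}dx$ whenever $|F|$ and $F^2$ are integrable against $e^{-x}$.

For $\gamma>1$, fix $\gamma_0\in(1,\gamma)$ and rescale:
$$\zeta_j=\frac{z_j-Z}{\gamma_n},\qquad\tilde\zeta_j=\frac{(G^\top\tilde\lambda)_j-Z}{\gamma_n},\qquad\check\zeta_j=\min\{\tilde\zeta_j,-1/\tau\},\qquad w(\zeta)=\frac{f(Z+\gamma_n\zeta)}\eta .$$
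Here $\omega=\gamma_n/\eta$. If $\tilde\theta_j=\eta W_j\ge0$, then (3) and Cauchy–Schwarz give
$$\rho\le C\Big(\eta^2\sum_j(\tilde\zeta_j+1/\tau)_+^2\Big)^{1/2}+\eta^2\sum_j\Gamma_j,\qquad\Gamma_j=(\check\zeta_j-\zeta_j)(w(\zeta_j)-W_j). \tag{10}$$

For $a\le-1/\tau$, let $Q(a)=\sup_{\zeta\le a}(a-\zeta)w(\zeta)$. We have $w(\zeta)=e^{\gamma_n\zeta}$ when $D=2$, and $w(\zeta)=(\alpha^D/\eta)(\tau^2/|\zeta|)^{D/(D-2)}$ otherwise. Hence
$$Q(a)\le\gamma_n^{-1}e^{\gamma_0a}\quad(D=2),\qquad\eta^2d\,Q(a)\le\eta\tau^8\quad(D\ge3). \tag{11}$$

### C.3 Proof of (T1) for $\gamma>1$

Use $\tilde\lambda=t\nu$ and $\tilde\theta=0$ on $s\in[-\tau^2,-K]$, where $K\ge1$. The initial error is zero, and $\int\delta\,ds=O_P(\tau^2/\sqrt n)$. Moreover, $\Gamma_j\le Q(\check\zeta_j)$ and
$$\tilde\zeta_j=s+bx_j,\qquad b=1+s/\tau^2\in[0,1].$$
Since $(\tilde\zeta_j+1/\tau)_+\le(s+1+x_j)_+$, the first term in (10) has mean at most $Ce^{s/2}$.

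For $D\ge3$, the integral of the second term is at most $\eta\tau^{10}=o(1)$. For $D=2$, the second term is bounded by a variable with mean
$$\int\min\{1,e^{\gamma_0(s+bx)}\}\,e^{-x-x^2/2\tau^2}dx .$$
If $b^2\ge1/\gamma_0$, drop the Gaussian factor and shift $x$ by $s/b$. The integral is at most $Ce^{s/b}\le Ce^s$. If $b^2<1/\gamma_0$, drop the minimum. The integral is at most
$$\sqrt{2\pi}\,\tau\exp\big(\tau^2(\gamma_0^2b^2+1-2\gamma_0)/2\big)\le C\tau e^{-(\gamma_0-1)\tau^2/2}.$$

Thus $\int\rho_+ds$ is bounded by a variable with mean $Ce^{-K/2}+o(1)$. Markov's inequality and (8) prove (T1).

### C.4 Proof of (T2) for $\gamma>1$

On $[-K,K]$, use
$$\mathbf V=(\eta V(x_j))_j,\qquad\tilde\theta=(\eta W(x_j))_j,\qquad\tilde\lambda=\omega\big[(\tau^2+A)\nu-PG\mathbf V\big].$$
Then $d\tilde\lambda/dt=(1-p)\nu-PG\tilde\theta$. We first show that $\delta$ and $\rho_+$ tend to zero for each fixed $s$.

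**The velocity error.** By (7) and (9),
$$\langle\nu,G\tilde\theta\rangle=\eta^2\sum_j(1+x_j/\tau^2)W(x_j)\to p .$$
Hence $\delta=\big|\|\xi\|-1+p-\langle\nu,G\tilde\theta\rangle\big|\to0$.

**The coordinates of $G^\top\tilde\lambda$.** Given $(\varepsilon,g)$, the vector $\mathbf V$ is fixed. Rotational invariance gives
$$X^\top PX\mathbf V=\chi^2\mathbf V+\chi\|\mathbf V\|\,\Pi g' .$$
Here $\chi^2$ is chi-squared with $n-1$ degrees of freedom, $\Pi$ projects onto $\mathbf V^\perp$, and $g'$ is standard Gaussian and independent of $(g,\chi)$. As $\|\mathbf V\|=O_P(1)$,
$$\tilde\zeta_j=A+(1+A/\tau^2)x_j-(1+O_P(n^{-1/2}))V(x_j)+O_P(1/\tau)\,g'_j ,$$
with coefficients that do not depend on $j$. So there is a deterministic $\epsilon_n\to0$ such that, for all $j$,
$$|\tilde\zeta_j-\zeta^\infty(x_j)|+1/\tau\le E_j:=\epsilon_n(1+|x_j|+|g_j'|).$$
Since $\zeta^\infty\le0$, we also have $|\check\zeta_j-\zeta^\infty(x_j)|\le E_j$. Write $U_j=\min\{1,e^{\gamma_0(\zeta^\infty(x_j)+E_j)}\}$.

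**Bounding $\Gamma_j$.** If $\gamma<\infty$, then $W_j=w(\zeta_j^\circ)$ with $\zeta_j^\circ=(\gamma/\gamma_n)\zeta^\infty(x_j)$. After enlarging $\epsilon_n$, this point is within $E_j$ of $\zeta^\infty(x_j)$. Now $\Gamma_j$ can be positive only if $\zeta_j$ lies between $\check\zeta_j$ and $\zeta_j^\circ$. Thus $\Gamma_j\le2E_jU_j$.

If $\gamma=\infty$, consider separately $\zeta_j\le\check\zeta_j$, $\check\zeta_j<\zeta_j\le0$ and $\zeta_j>0$. The last case occurs only for $D=2$, where $w(\zeta_j)>1\ge W_j$ gives $\Gamma_j\le0$. Using $W\zeta^\infty=0$, we obtain
$$\Gamma_j\le Q(\check\zeta_j)+W_j|\check\zeta_j|\le Q(\check\zeta_j)+W_jE_j .$$

In view of (10) and (11), it remains to show that $\eta^2\sum_jF_j\to0$ when $F_j$ is one of
$$(\zeta^\infty(x_j)+E_j)_+^2,\qquad E_jU_j,\qquad W_jE_j,\qquad\gamma_n^{-1}U_j\ \ (\text{if }\gamma=\infty).$$
As functions of $(x_j,g_j')=(x,u)$, all of these tend to zero pointwise. For $x\ge0$, they are bounded by a fixed polynomial in $x$ and $|u|$. For $x<0$ and large $n$, they are bounded by $Ce^{\gamma_1x+C|u|}$ for some $\gamma_1>1$. Equation (9) and dominated convergence show that the expected sums tend to zero. Thus $\rho_+\to0$.

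**Integration over time.** By (9) and its variance bound, $\mathbb E\|G\tilde\theta\|^2$ is bounded on $[-K,K]$. We have
$$\delta\le C+\|G\tilde\theta\|,\qquad\rho\le m\,(C+\|G\tilde\theta\|),\qquad\sup m\le m(-K)+\int(C+\|G\tilde\theta\|)\,ds .$$
The estimates of C.3 give $m(-K)=O_P(1)$. Hence $\int(\delta^2+\rho_+^2)\,ds=O_P(1)$. Together with convergence at each fixed $s$, this gives $\int(\delta+\rho_+)\,ds\to0$. By (8),
$$\sup_{[-K,K]}m\le m(-K)+o(1).$$

At $s=-K$,
$$\|\tilde\lambda-t\nu\|^2/\omega^2\to(A-s)^2+\int V^2e^{-x}dx ,$$
and this limit vanishes as $K\to\infty$. With (T1), we conclude that $m(s)\to0$ for every fixed $s$.

Finally, $\tilde\lambda$ satisfies (T2). This follows from (9), because given $(\varepsilon,g)$, the matrix $PG$ preserves the norm of a fixed vector up to a factor $1+o(1)$. Hence $\lambda$ satisfies (T2).

### C.5 Proof of Lemma 4 for $\gamma\le1$

Here $D=2$. For $a>0$, put
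$$S(a)=d\,\mathbb E\big[\alpha^2e^{ag_1}\mathbf 1\{ag_1<Z\}\big]=d\alpha^2e^{a^2/2}\Phi(Z/a-a),\qquad x_a=\tau(Z/a-\tau).$$
By (9),
$$\frac{aS(a)}{\sqrt n}=\frac a\tau\int_{-\infty}^{x_a}e^{(a/\tau)(x-x_a)}e^{-x-x^2/2\tau^2}dx .$$
If $x_a$ is held fixed, then $a/\tau\to\gamma\in[1/2,1]$, and this expression diverges by Fatou's lemma. So the smallest positive root $\beta$ of $aS(a)=\sqrt n$ exists, and $R_n:=x_\beta\to\infty$. In particular, $\beta\le\gamma_n\tau$. Also $\beta e^{\beta^2/2}\ge\sqrt n$ and $d\le n^C$ give $\beta\ge c\tau$.

Set $\omega=\sqrt n/\beta$, $t_*=\omega\beta^2$, $A=\log p$ and $\Lambda=A$. On $s\in[-\beta^2,K]$, use
$$A_n=A+\log(1+e^{-\beta^2}),\qquad a=\beta+A_n/\beta,\qquad\tilde\lambda=\sqrt n\,a\nu,\qquad\tilde\theta_j=f(\min\{ag_j,Z\}).$$
For large $n$, we have $0\le a\le\beta$. The initial error is zero and $d\tilde\lambda/dt=(1-p)\nu$.

**The mean.** Gaussian integration by parts gives
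$$\mathbb E\langle\nu,G\tilde\theta\rangle=\frac a\beta\,\frac{S(a)}{S(\beta)},\qquad\frac{S(a)}{S(\beta)}=e^{A_n+A_n^2/2\beta^2}\,\frac{\Phi(Z/a-a)}{\Phi(Z/\beta-\beta)} .$$
For $a\in[\beta/2,\beta]$, we have $Z/a-a\ge-o(\tau)$. Since $\varphi(u)/\Phi(u)\le1+\max\{-u,0\}$, the derivative of $\log\Phi(Z/a-a)$ is $o(\tau)$ there. For $a\le\beta/2$, we have $Z/a-a\ge\tau$.

The logarithm of the last ratio therefore lies between $0$ and $o(1)(1+|A_n|)$. It follows that $S(a)/S(\beta)\le Ce^{A_n/3}$ and that the mean tends to $p(s)$ for fixed $s$. Dominated convergence gives
$$\int\big|\mathbb E\langle\nu,G\tilde\theta\rangle-p\big|\,ds\to0 .$$

**The errors.** Let
$$\Theta=Z-a\tau=(\beta/\tau)R_n+(\tau/\beta)|A_n|\ge c(R_n+|A_n|).$$
Then $x_a=(\tau/a)\Theta\ge\Theta/2$. Using (9), and splitting at $x_j=x_a/2$ for the first bound,
$$\mathbb E\|\tilde\theta\|^2\le\eta e^{-\Theta/2}S(a)+e^{-x_a/2}\le Ce^{-\Theta/4},\qquad\mathbb E\|(ag-Z)_+\|^2\le C\omega^2e^{-\Theta/2}.$$
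Splitting at $|g_j|=2\tau$ and using $\tilde\theta_j\le\eta$,
$$\mathrm{Var}\langle\nu,G\tilde\theta\rangle\le n^{-1}\,\mathbb E\sum_jg_j^2\tilde\theta_j^2\le C\tau^2/n .$$
By the monotonicity of $f$ and (3),
$$\rho\le C\|(ag-Z)_+\|/\omega,\qquad\delta\le\big|\|\xi\|-1\big|+|\langle\nu,G\tilde\theta\rangle-p|+\|PG\tilde\theta\| .$$
Since $\mathbb E\|PG\tilde\theta\|^2\le\mathbb E\|\tilde\theta\|^2$, both integrals in (8) tend to zero. Thus $\sup_{s\le K}m\to0$, which gives (T2). It also gives (T1), because $\|\tilde\lambda-t\nu\|/\omega=|A_n-s|\le e^s$. ∎

### C.6 Proof of Lemma 5

Fix $s$, an integer $k$ and a step $b>0$. Among the $k$ consecutive intervals of length $b$ immediately to the left of $s$, one has a loss drop of at most $L_0/k$. Let $s'$ be its left endpoint. By (2),
$$\sqrt{L[s]}\le\sqrt{L[s']}\le\frac{\|\lambda[s'+b]-\lambda[s']\|}{\omega b}+\sqrt{L_0/k}.$$
Apply (T2) to the $k$ possible intervals, then let $b\to0$ and $k\to\infty$. This gives $L[s]\le\|\Lambda'(s)\|^2+o(1)$. Intervals to the right of $s$ give the reverse inequality. Since $L$ is monotone and its limit is continuous, the convergence is locally uniform.

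The convergence in (T2) is also locally uniform, because $\lambda[s]/\omega$ is $\|r_0\|$-Lipschitz. Apply (2) with $t'=t+\omega b$, let $n\to\infty$, and then let $b\to0$. We get $\langle\nu,r_t\rangle\to1-p(s)$ locally uniformly. Hence
$$\|Pr_t\|^2=L_t-\langle\nu,r_t\rangle^2\to H(s)$$
locally uniformly.

It remains to treat the two tails. For $s\ge K$, we have $\|Pr_t\|^2\le L_t\le L[K]$, and the limit of $L[K]$ vanishes as $K\to\infty$. For $s\le-K-1$ and $t\ge T_0$, inequality (2) with $t'=t+\omega$ gives
$$\|r_t-\nu\|\le\big(L_{T_0}-L[-K]\big)^{1/2}+\frac2\omega\sup_{u\le t_*-K\omega}\|\lambda_u-u\nu\| .$$
The right side vanishes as $n\to\infty$ and then $K\to\infty$, by (T1) and because $\|\Lambda'(-K)\|\to1$. ∎

## D Proof of Theorem 3

**Two bounds for all three runs.** We claim that
$$\max_jz_{t,j}\le3Z,\qquad\|\vartheta_t\|_1\le8+C(t/Z)\log d. \tag{12}$$
For $D\ge3$, the first bound follows from the domain of $f$. For $D=2$, it follows from (3) and $Z\ge\log(\eta d)\ge\log(1/\eta)$.

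For the second bound, let $z^\circ=Z/2$ if $D\ge3$, and $z^\circ=1+\log(1/(\alpha^2d))$ if $D=2$. In both cases, $z^\circ\ge Z/\log d$ and $f(z^\circ)\le8/d$. The coordinates with $z_j\le z^\circ$ contribute at most $8$. The others contribute at most $Ct/z^\circ$, because every $z_j\vartheta_j$ is nonnegative and
$$\sum_jz_j\vartheta_j=\langle\lambda_t,G\vartheta_t\rangle\le Ct .$$

**The risk of standard training.** We check (4) with $\theta^\circ=\theta^*$, $T=Zn^{1/4}$ and $T'=Zn^{1/3}$. For $t\le T'$, (12) gives $M(\vartheta_t)\le\eta\|\vartheta_t\|_1=o(1)$.

Lemma 1(b) and $\langle\nu,q\rangle\to0$ then give $\langle\nu,r_T\rangle\to1$. By (1), $\|\lambda_t\|\ge cT$ for all $t\ge T$. For these times,
$$\langle P\lambda_t,q\rangle\le\langle z_t,\theta^*\rangle+o(1)\|\lambda_t\|\le CZ+o(1)\|\lambda_t\|=o(1)\|\lambda_t\| .$$
Appendix B.3 and Lemma 2, with $b=\theta_0-\theta^*$, now yield
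$$\sup_t\big|\mathrm{ER}(t)-\|Pr_t\|^2\big|\to0. \tag{13}$$

**Coupling with variance training.** The monotonicity of $f$ and (12) give
$$\frac12\frac d{dt}\|\lambda_t-\lambda_t^v\|^2=\langle z_t-z_t^v,\ \theta^*-(\theta_t-\theta_t^v)\rangle\le CZ+\sum_j\theta^*_j|z^v_{t,j}| .$$
The coordinates of variance training are exchangeable, so
$$\mathbb E(z^v_{t,j})^2\le d^{-1}t^2\,\mathbb E\big[\|G\|_{\rm op}^2L_0^v\big]\le Ct^2/n .$$
In both ranges of $\gamma$, we have $t_*/\omega\le C\tau^2$ and $Z/\omega\le C\tau^3/\sqrt n$. Consequently,
$$\sup_{t\le2t_*}\|\lambda_t-\lambda_t^v\|^2/\omega^2=O_P(\tau^5/\sqrt n).$$
Thus standard training also satisfies (T1) and (T2).

**Times after $T_0=Z\log n$.** Let $\Psi(z)=\int_{-\infty}^zf\ge0$ and
$$\mathcal D_t=\sum_j\Psi(z_{t,j})-\langle z_t,\theta^*\rangle .$$
We have $\mathcal D_0\le CZ$ because $\alpha^Dd\le1$, and $\mathcal D_t\ge-CZ$ by (12). Moreover,
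$$\dot{\mathcal D}_t=\langle\xi-r_t,r_t\rangle\le(\|\xi\|^2-L_t)/2 .$$
Hence $L_t\le\|\xi\|^2+CZ/t$, so $L_{T_0}\le1+o(1)$. Lemma 5, (13) and Theorem 2 prove the first assertion.

Now let $D=2$ and $Z\le n^{1/5}$. For bias training, the same calculation with $\xi=0$ shows that $L_t^b\le CZ/t$ and that $\mathcal D_t$ is nonincreasing. Since $\Psi=f$, it follows that $\|\theta_t^b\|_1\le CZ$. Lemma 1(c) gives
$$\sup_{t\ge T_0}\|\theta_t^b-\theta^*\|\le C\big((\log n)^{-1/2}+\eta Z\big)\to0 .$$
This proves the second assertion for $t\ge T_0$.

**Times before $T_0$.** Since $T_0/\omega\to0$, Theorem 2 gives $\mathrm{VER}(t)=o(1)$ on this interval. Put $\mu_t=\lambda_t-\lambda_t^b-t\xi$. The monotonicity of $f$, (12) and $\|G^\top\xi\|_\infty\le C\sqrt{(\log n)/n}$ give
$$\frac12\frac d{dt}\|\mu_t\|^2=-\langle z_t-z_t^b-tG^\top\xi,\ \theta_t-\theta_t^b\rangle\le Ct\,n^{-1/2}\log^{5/2}n .$$
As $T_0\le n^{1/5}\log n$, we get $\sup_{t\le T_0}\|\mu_t\|\to0$. All columns of $G$ have norm at most $C$, so
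$$\|z_t-z_t^b\|_\infty\le C\|\mu_t\|+t\|G^\top\xi\|_\infty=o(1).$$
The link is exponential, so $\theta_{t,j}/\theta^b_{t,j}\to1$ uniformly in $j$ and $t\le T_0$. By (3), $\|\theta_t-\theta_t^b\|\to0$ uniformly. Therefore $\mathrm{ER}(t)=\mathrm{BER}(t)+o(1)$ on this interval, which completes the proof. ∎
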